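# A short proof of the uniform integrability of bootstrap M-estimators

Claude

*Autonomous unpublished manuscript*

**Summary:** This paper gives a short proof of the moment bound of Kato (2011) for bootstrap M-estimators. The assumptions are his: the observations are i.i.d., the population criterion grows quadratically on the whole parameter space, and the local classes of criterion functions have bounded uniform entropy integrals and envelopes whose $L_q$-norms are at most proportional to the radius, for some $q>2$. We hold the bootstrap weights fixed instead of the data, and bound a power of the estimation error pointwise by one integral. The original and the bootstrap estimators are then handled by the same calculation, which gives all moments of order below $q$. The calculation applies to any weights that are independent of the data and sum to one.

*AMS 2020 subject classification:* 62F40, 62E20

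*Key words and phrases:* Bootstrap, M-estimator, uniform integrability, weighted empirical process

## 1 Introduction

Standard errors are often computed from the bootstrap of Efron (1979). Consistency of the bootstrap distribution is not enough to justify this practice, as Ghosh et al. (1984) showed for the sample median. One also needs to control higher moments. Gonçalves and White (2005) did so for least squares, and Kato (2011, Theorem 2.2) did so for general, possibly non-smooth, M-estimators under a global quadratic growth condition and entropy and moment conditions. The purpose of this paper is to give a simpler proof of Kato's theorem, with the same assumptions and the same range of moments.

The existing proofs follow the rate theorem of van der Vaart and Wellner (1996, Theorem 3.2.5), which Nishiyama (2010) had used to obtain moment convergence of the original estimator. Kato cuts the parameter space into dyadic shells and splits the bootstrap criterion into three terms. On each shell he applies a maximal inequality twice, once conditionally on the data. He sums the resulting probabilities, integrates the tail bound, and then repeats the argument for the original estimator. Cheng (2015) extended the result to semiparametric models and exchangeable weights, again through shells, with the help of an $L_p$ multiplier inequality. We know of no simpler treatment in the literature.

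Our proof rests on two observations. First, once the weights are fixed, the bootstrap criterion is a weighted average of independent terms, and its mean is the population criterion. The uniform entropy condition is unaffected by reweighting. Hence the criterion need not be split, no empirical process conditional on the original sample has to be centered at the empirical measure, and the original estimator is just the case of equal weights. Second, there is no need to estimate any probability. A power of the estimation error is bounded pointwise by an integral of the local supremum of the weighted process, and the expectation of that integral is the moment bound. This one inequality replaces the shells, the union bound, Markov's inequality and the integration of the tail.

Both observations have antecedents. Conditioning on weights is familiar from multiplier inequalities (Præstgaard and Wellner, 1993). Maximal inequalities that are stable under rescaling of the summands are developed in Pollard (1990, Sec. 7), and we claim no novelty for Lemma 2.1 below. Brock and Nagler (2026) obtained, by peeling, high-probability rates for weighted risk minimization with bounded losses in terms of the Euclidean norm of the weights. Our integral is a continuous relative of peeling, and the idea of controlling all scales by a single random variable appears in Kim and Pollard (1990, Lemma 4.1). The contribution here is the short route to Kato's theorem, together with the bound for general weights that it yields.

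Section 2 contains the theorem and its complete proof. Section 3 applies it to other resampling schemes and to the consistency of bootstrap moments.

## 2 Main result

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$ on $(\mathcal X,\mathcal A)$, and write $Pf:=\mathrm E[f(X)]$. Let $\Theta\subset\mathbb R^d$ be a Borel set, let $(x,\theta)\mapsto m_\theta(x)$ be real-valued and jointly measurable, and put $M(\theta):=Pm_\theta$. We denote by $\hat\theta_n$ and $\hat\theta_n^*$ measurable minimizers over $\Theta$ of
$$
n^{-1}\sum_{i=1}^n m_\theta(X_i)\qquad\text{and}\qquad n^{-1}\sum_{i=1}^n W_{ni}\,m_\theta(X_i),
$$
respectively. Here $W_n=(W_{n1},\dots,W_{nn})$ is independent of the data and multinomial with $n$ trials and equal cell probabilities. As in Kato (2011), the existence of these minimizers is assumed.

By a *weight vector* we mean a random vector $w\in\mathbb R^n$ that is independent of $(X_1,\dots,X_n)$ and satisfies $\sum_i w_i=1$. The symbol $\mathrm E_X$ stands for expectation over the data with $w$ held fixed, and $\|\cdot\|$ is the Euclidean norm. For a class $\mathcal F$ with measurable envelope $F$, the uniform entropy integral is
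$$
J(1,\mathcal F):=\sup_Q\int_0^1\sqrt{1+\log N\big(v\|F\|_{Q,2},\mathcal F,L_2(Q)\big)}\,dv,
$$
where $N$ is the covering number and $Q$ ranges over the finitely supported probability measures with $\|F\|_{Q,2}>0$.

All suprema of empirical processes below are suprema of jointly measurable functions over a Borel set of parameters. They are therefore universally measurable, jointly in the remaining variables, including the radius (see Dudley, 1999, Sec. 5.3). Thus Fubini's theorem applies on the completed product spaces.

We use two textbook facts. Let $q\ge2$, and let $\xi_1,\dots,\xi_n$ be independent symmetric signs, independent of everything else.

**(F1)** *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.6). If $Y_1,\dots,Y_n$ are independent processes indexed by $\mathcal F$ with finite means, and the suprema are measurable, then
$$
\mathrm E\Big[\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\{Y_i(f)-\mathrm E[Y_i(f)]\}\Big|^q\Big]\le 2^q\,\mathrm E\Big[\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\xi_iY_i(f)\Big|^q\Big].
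$$

**(F2)** *Dudley's entropy bound* (ibid., Corollary 2.2.5 and Lemma 2.2.7). There is a constant $K_q$, depending only on $q$, such that for every set $T$ with $0\in T\subset\{z\in\mathbb R^n:\|z\|\le\rho\}$,
$$
\mathrm E\Big[\sup_{z\in T}\Big|\sum_{i=1}^n\xi_iz_i\Big|^q\Big]^{1/q}\le K_q\int_0^\rho\sqrt{1+\log N(u,T,\|\cdot\|)}\,du .
$$

These are the ingredients of the maximal inequality that Kato quotes (ibid., Theorem 2.14.1). The usual proof of that inequality works for unequal weights once the empirical measure is reweighted, as we now check.

**Lemma 2.1** *Let $\mathcal F$ be a jointly measurable class indexed by a Borel subset of $\mathbb R^d$. Suppose that it contains the zero function and has an envelope $F$ with $PF^q<\infty$, where $q\ge2$. Then, for every fixed nonzero $w\in\mathbb R^n$,*
$$
\mathrm E\Big[\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n w_i\{f(X_i)-Pf\}\Big|^q\Big]\le\{2K_qJ(1,\mathcal F)\|w\|\}^q\,PF^q .
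$$

**Proof:** Let $Q$ place mass $w_i^2/\|w\|^2$ at $X_i$. The map $f\mapsto(w_if(X_i))_{i\le n}$ multiplies $L_2(Q)$-distances by $\|w\|$, and sends $\mathcal F$ onto a set $T$ in the ball of radius $\rho:=\|w\|\,\|F\|_{Q,2}$. The substitution $u=\rho v$ shows that the integral in (F2) is at most $\rho J(1,\mathcal F)$; this is trivial if $\rho=0$. By (F1) and (F2), the left side is at most $\{2K_qJ(1,\mathcal F)\|w\|\}^q\,\mathrm E[\|F\|_{Q,2}^q]$. Jensen's inequality gives $\mathrm E[\|F\|_{Q,2}^q]\le\mathrm E[\int F^q\,dQ]=PF^q$. $\square$

We can now state the theorem.

**Theorem 2.2** *Let $p\ge2$, $\epsilon>0$ and $q:=p+\epsilon$. Assume that, for some $\theta_0\in\Theta$ and positive constants $c,B,J$:*

*(i) $M(\theta)-M(\theta_0)\ge c\|\theta-\theta_0\|^2$ for every $\theta\in\Theta$;*

*(ii) for every $\delta>0$, the class $\mathcal M_\delta:=\{m_\theta-m_{\theta_0}:\theta\in\Theta,\ \|\theta-\theta_0\|\le\delta\}$ has an envelope $M_\delta$ for which $PM_\delta^q\le(B\delta)^q$ and $J(1,\mathcal M_\delta)\le J$.*

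*Then the following hold.*

*(a) For each $r\in(0,q)$ there is a constant $C$, depending only on $r,q,c,B,J$, such that*
$$
\mathrm E[\|\tilde\theta-\theta_0\|^r]\le C\,\mathrm E[\|w\|^r]
$$
*for every $n$, every weight vector $w$, and every $\Theta$-valued random vector $\tilde\theta$ satisfying $\sum_iw_im_{\tilde\theta}(X_i)\le\sum_iw_im_{\theta_0}(X_i)$.*

*(b) For each $\epsilon'\in(0,\epsilon)$, we have $\sup_{n\ge1}\mathrm E[\|\sqrt n(\hat\theta_n^*-\hat\theta_n)\|^{p+\epsilon'}]<\infty$.*

**Remark 2.3** Conditions (i) and (ii) with conclusion (b) are exactly Theorem 2.2 of Kato (2011). In part (a), the weights need not be exchangeable or nonnegative.

**Proof of Theorem 2.2:** Part (a): Put $R:=\|\tilde\theta-\theta_0\|$, $a:=2K_qJB\|w\|/c>0$ and
$$
Z(t):=c^{-1}\sup_{f\in\mathcal M_t}\Big|\sum_{i=1}^nw_i\{f(X_i)-Pf\}\Big|,\qquad t>0.
$$
By Lemma 2.1 and (ii), $\mathrm E_X[Z(t)^q]\le(at)^q$. The function $f=m_{\tilde\theta}-m_{\theta_0}$ satisfies $Pf\ge cR^2$ by (i), and $\sum_iw_if(X_i)\le0$ by assumption. Since the weights sum to one, it follows that $R^2\le Z(t)$ for all $t>R$. Hence, whenever $R>a$,
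$$
R^r=(2q-r)\int_R^\infty R^{2q}\,t^{r-2q-1}\,dt\le(2q-r)\int_a^\infty Z(t)^q\,t^{r-2q-1}\,dt. \tag{2.1}
$$
In all cases, then, $R^r$ is at most $a^r$ plus the right side of (2.1). Integrating first over the data and then over $w$, we get
$$
\mathrm E[R^r]\le\mathrm E\Big[a^r+(2q-r)\,a^q\int_a^\infty t^{r-q-1}\,dt\Big]=\frac{3q-2r}{q-r}\,\mathrm E[a^r],
$$
which is the assertion.

Part (b): Apply (a) with $r=p+\epsilon'$. For $\hat\theta_n$, take $w_i=1/n$, so that $\sqrt n\|w\|=1$. For $\hat\theta_n^*$, take $w=W_n/n$. Since $r\ge2$, Jensen's inequality gives
$$
\mathrm E[(\sqrt n\|w\|)^r]=\mathrm E\Big[\Big(n^{-1}\sum_{i=1}^nW_{ni}^2\Big)^{r/2}\Big]\le n^{-1}\sum_{i=1}^n\mathrm E[|W_{ni}|^r]. \tag{2.2}
$$
This is bounded in $n$, because $W_{ni}\ge0$ and $\mathrm E[e^{W_{ni}}]=\{1+(e-1)/n\}^n\le e^{e-1}$. Thus $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(\hat\theta_n^*-\theta_0)$ are both bounded in $L_r$, and so is their difference. $\square$

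We add a few comments on the proof. The growth condition is needed globally because the integral in (2.1) runs over all large radii. The restriction $r<q$ is used to make $\int_a^\infty t^{r-q-1}dt$ finite. The law of the bootstrap weights enters only through (2.2). Finally, the brevity does not come from stronger outside results. Lemma 2.1 includes the proof of the maximal inequality that the original argument takes as given, and the remainder is (2.1) and (2.2).

## 3 Applications

### 3.1 Other resampling schemes

In this section, $W_n$ is any random vector in $\mathbb R^n$ that is independent of the data and satisfies $\sum_iW_{ni}=n$. We let $\hat\theta_n^*$ be a measurable minimizer of $\sum_iW_{ni}m_\theta(X_i)$, and put $T_n^*:=\sqrt n(\hat\theta_n^*-\hat\theta_n)$. Inequality (2.2) holds for all such weights, so the proof of Theorem 2.2(b) also gives the following.

**Corollary 3.1** *Assume (i) and (ii), and let $2\le r<q$. If $\sup_n n^{-1}\sum_{i=1}^n\mathrm E[|W_{ni}|^r]<\infty$, then $\sup_n\mathrm E[\|T_n^*\|^r]<\infty$.*

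For example, in the Bayesian bootstrap $W_n/n$ is uniform on the simplex. For every positive integer $k$,
$$
\mathrm E[W_{ni}^k]=\frac{k!\,n^k}{n(n+1)\cdots(n+k-1)}\le k!,
$$
so the corollary applies for every $r\in[2,q)$.

Corollary 3.1 requires only $r$ moments of the weights. By comparison, the sufficient moment condition of Cheng (2015) asks for more than twice the order being bounded, and his weights are exchangeable and nonnegative. On the other hand, he allows a nuisance parameter and assumes a maximal inequality in place of (ii), so neither result contains the other.

### 3.2 Consistency of bootstrap moments

For completeness, we record the standard passage from moment bounds to consistency (cf. Kato, 2011, Lemma 2.1). Let $\mathrm E_W$ denote conditional expectation given the data. Distributional consistency is a separate matter, and we assume it.

**Corollary 3.2** *Under the conditions of Corollary 3.1, suppose that there is a fixed law $\nu$ such that $\mathrm E_W[h(T_n^*)]\to\int h\,d\nu$ in probability for every bounded continuous $h$. If $g$ is continuous and $|g(x)|\le\mathrm{const.}\times(1+\|x\|^s)$ for some $s\in(0,r)$, then $\mathrm E_W[g(T_n^*)]\to\int g\,d\nu$ in $L_1$.*

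**Proof:** For bounded continuous $h$, the assumed convergence also holds in $L_1$. Taking $h(x)=\min(\|x\|^r,L)$ and letting $L\to\infty$, we see from Corollary 3.1 that $\int\|x\|^rd\nu<\infty$. Let $g_L$ be $g$ truncated to $[-L,L]$. Since $|g-g_L|\le L^{1-r/s}|g|^{r/s}$, both $\sup_n\mathrm E[|g-g_L|(T_n^*)]$ and $\int|g-g_L|\,d\nu$ tend to zero as $L\to\infty$. The assertion holds for each $g_L$, and therefore for $g$. $\square$

If $r>2$ and $\nu$ is a centered normal law, the choice $g(x)=x_jx_k$ shows that $\mathrm E_W[T_n^*T_n^{*\prime}]$ is consistent for the covariance matrix of $\nu$. For multinomial weights, this is the conclusion that Kato (2011, Sec. 3.1) applies to quantile regression on a compact parameter set.
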